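# Tight Global Convergence of Alternating Gradient Descent for General-Sum Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating updates are known to accelerate gradient descent-ascent in zero-sum games, but many games trained this way are not zero-sum. For general strongly monotone games with condition number $\kappa$, the standard guarantee for plain gradient play is still the classical $\mathcal O(\kappa^2)$. We prove that alternating gradient descent (Alt-GD) with two constant step sizes converges *globally* in $\mathcal O(\kappa^{5/3}\log(\kappa/\epsilon))$ iterations in *every* smooth two-player strongly monotone game, with arbitrary nonlinear coupling and convex constraints. We also prove that no constant step sizes give an exponent below $5/3$. The speedup needs both alternation and time-scale separation: with either one alone, the complexity is $\Omega(\kappa^2)$. The optimal local complexity is $\Theta(\kappa^{3/2})$. Finally, we classify fixed-order gradient play for any number of players. Its optimal global exponent is $1$, $5/3$ or $2$, according to whether the graph of non-potential interactions has no edges, is bipartite, or contains an odd cycle.

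## 1 INTRODUCTION

The simplest way to look for a Nash equilibrium is to let each player take gradient steps on its own loss. In a strongly monotone game (Rosen, 1965), simultaneous gradient descent (Sim-GD) converges linearly with complexity $\mathcal O(\kappa^2)$ (Facchinei and Pang, 2003). Rotation around the equilibrium makes this bound tight. Extra-gradient steps reduce it to $\mathcal O(\kappa)$ (Tseng, 1995). Practitioners often use a simpler recipe: the players take turns, and they use different learning rates (Heusel et al., 2017).

Zhang et al. (2022) gave the first proof that taking turns gains more than a constant factor. For strongly convex-strongly concave minimax problems, they showed that alternation has local complexity $\mathcal O(\kappa)$. Lee et al. (2024) then proved a global bound of $\mathcal O(\kappa^{3/2})$.

Both analyses require the two losses to sum to zero. This is a fragile assumption. A penalty that depends on both players but is paid by only one already breaks it, as do the GAN losses in the experiments of Zhang et al. (2022). Is the benefit of alternation a feature of minimax problems, or of games in general? The difficulty is that a general-sum game has no common objective from which to build a Lyapunov function.

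**Our contributions.** We answer this question for strongly monotone games, with matching upper and lower bounds.

1. Our main result is that Alt-GD has global complexity $\mathcal O(\kappa^{5/3})$ in every two-player strongly monotone game (Theorem 2). Only Lipschitz gradients are assumed, and constraints are allowed. To our knowledge, this is the first bound below $\kappa^2$ for plain gradient play with constant step sizes on this class.
2. We show that the exponent $5/3$ is optimal, and that attaining it requires a step-size ratio of order $\kappa^{2/3}$ (Theorem 3 and Corollary 1).
3. We show that the optimal local complexity is $\Theta(\kappa^{3/2})$ (Theorems 1 and 3). Thus spectral analysis does not predict the global rate.
4. We determine the optimal complexity of fixed-order gradient play for every number of players and every interaction graph (Theorem 4).

| Two-player general-sum games | Local | Global |
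|---|---|---|
| Sim-GD, best pair of step sizes | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |
| Alt-GD, best common step size | $\Theta(\kappa^{3/2})$ | $\Omega(\kappa^2)$ |
| Alt-GD, best pair of step sizes | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{5/3})$ |

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $\ell^2$ norm of a sequence. The projection onto a set $\mathcal X$ is $\Pi_{\mathcal X}$. The blocks of a vector $w$ are $w_x,w_y$, and $\Sigma w=(w_x,-w_y)$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Two-player Monotone Games

The first player minimizes $\ell_1(x,y)$ over $x\in\mathcal X$, and the second minimizes $\ell_2(x,y)$ over $y\in\mathcal Y$. The sets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are nonempty, closed and convex. With $z=(x,y)$, define
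$$V(z)=(p(z),q(z))=(\nabla_x\ell_1(z),\nabla_y\ell_2(z)),\qquad M(z,z')=\langle V(z)-V(z'),z-z'\rangle .$$

**Assumption 1.** For all $z,z'\in\mathbb R^{d_x+d_y}$, we have $|V(z)-V(z')|\le L|z-z'|$ and $M(z,z')\ge\mu|z-z'|^2$, where $\mu>0$.

The condition number is $\kappa=L/\mu$. There is a unique Nash equilibrium $z^*$. It is the feasible point with $\langle V(z^*),z-z^*\rangle\ge0$ for all feasible $z$.

The Jacobian of $V$ exists almost everywhere, and its diagonal blocks are Hessians. Its symmetric and skew parts therefore satisfy
$$\mathbf J=\mathbf H+\mathbf S,\qquad \mu\mathbf I\preceq\mathbf H\preceq L\mathbf I,\qquad \mathbf S=\begin{bmatrix}\mathbf 0&\mathbf B\\-\mathbf B^\top&\mathbf 0\end{bmatrix},\quad\|\mathbf B\|\le L. \tag{1}$$
In a zero-sum game, $\mathbf H$ is block diagonal. Here it need not be.

### 2.2 Gradient Descent Family

With step sizes $\alpha,\beta>0$, Alt-GD is the iteration $z_{t+1}=F(z_t)$ given by
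$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\alpha\,p(x_t,y_t)\big),\qquad y_{t+1}=\Pi_{\mathcal Y}\big(y_t-\beta\,q(x_{t+1},y_t)\big).$$
Sim-GD uses $q(x_t,y_t)$ in the second update. When $\ell_2=-\ell_1$, these are alternating and simultaneous gradient descent-ascent.

### 2.3 Convergence Rates

Fix $\mu$, $L$ and the step sizes. The *global rate* $\rho$ of a method is the supremum of $\limsup_t|z_t-z^*|^{1/t}$ over all games satisfying Assumption 1 and all feasible $z_0$. The *local rate* is the same supremum over unconstrained games with linear $V$. It equals the worst-case spectral radius of the linearized update.

In either case, the *complexity* is $1/(1-\rho)$, or $\infty$ if $\rho\ge1$. The games $V(z)=Lz$ and $V(z)=\mu z$ give two elementary facts:
$$\text{finite complexity requires }\max\{\alpha,\beta\}<\frac2L,\qquad \text{complexity}\ \ge\ \frac1{\mu\min\{\alpha,\beta\}}. \tag{2}$$

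### 2.4 Revisiting Sim-GD

With $\alpha=\beta=\mu/L^2$, Sim-GD is a contraction with factor $\sqrt{1-\kappa^{-2}}$. Separate step sizes do not help. To see this, take $V=(\mu x+by,\ \mu y-bx)$ with $b^2=L^2-\mu^2$. The update matrix has determinant $1-\mu(\alpha+\beta)+\alpha\beta L^2$, which is at least $1$ when $\min\{\alpha,\beta\}\ge2\mu/L^2$. By (2), the optimal complexity of Sim-GD is $\Theta(\kappa^2)$, both locally and globally.

## 3 LOCAL CONVERGENCE IN THE GENERAL-SUM SETTING

We begin with the linearized dynamics. Alternation removes the instability that the skew part $\mathbf S$ causes on its own. What remains is an interaction between $\mathbf S$ and the off-diagonal block of $\mathbf H$. This interaction is bounded by the square root of the dissipation, which allows step sizes of order $1/(L\sqrt\kappa)$.

**Theorem 1.** *Consider an unconstrained game satisfying Assumption 1, with $V$ continuously differentiable near $z^*$. With $\alpha=\beta=1/(4L\sqrt\kappa)$, every eigenvalue of $\nabla F(z^*)$ satisfies*
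$$|\lambda|\le1-\frac1{16\,\kappa^{3/2}} .$$

**Remark 1.** For large $\kappa$, these step sizes are not globally safe. By Theorem 3, a common step size must be $\mathcal O(1/(L\kappa))$ to converge on all nonlinear games.

## 4 GLOBAL ACCELERATION WITHOUT ZERO-SUM STRUCTURE

Remark 1 suggests that nonlinearity destroys the benefit of alternation. Our main theorem shows that separating the time scales restores a polynomial speedup.

**Theorem 2.** *There are absolute constants $c_0,c,C>0$ with the following property. Under Assumption 1, Alt-GD with*
$$\alpha=\frac1L,\qquad\beta=\frac{c_0}{L\,\kappa^{2/3}}$$
*satisfies, for every feasible $z_0$ and every $t\ge0$,*
$$|z_t-z^*|\le C\kappa^3\left(1-\frac{c}{\kappa^{5/3}}\right)^t|z_0-z^*| .$$
*Hence $\mathcal O(\kappa^{5/3}\log(2\kappa/\epsilon))$ iterations reduce the distance to equilibrium by a factor $\epsilon\in(0,1)$.*

Here is the intuition for the exponent, with $L=1$ and $\beta\le\alpha$. A rotating trajectory turns by up to about $\sqrt{\alpha\beta}$ per iteration, and its energy is shared equally between the players. It is therefore damped at rate about $\alpha\mu$, which is set by the *fast* player. The discretization error can be charged entirely to the *slow* player, and it injects energy at rate about $\beta\sqrt{\alpha\beta}$. The damping wins when $\beta^3\lesssim\alpha\mu^2$.

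In linear zero-sum games, this sharing of damping appears in the bound of Zhang et al. (2022, Theorem 5) on complex eigenvalues. A nonlinear trajectory has no eigenvalues, so we replace that argument with an inequality on triples of points. Define
$$\operatorname{circ}(z^0,z^1,z^2)=\langle\Sigma V(z^0),z^1-z^2\rangle+\langle\Sigma V(z^1),z^2-z^0\rangle+\langle\Sigma V(z^2),z^0-z^1\rangle .$$
This is twice the trapezoidal approximation to the circulation of $\Sigma V$ around the triangle.

**Lemma 1.** *Under Assumption 1, any two points satisfy*
$$|p(z)-p(z')|\le\sqrt{L\,M(z,z')}+L|y-y'| . \tag{3}$$
*Any three points satisfy, with $\bar M=\sum_{i<j}M(z^i,z^j)$,*
$$|\operatorname{circ}(z^0,z^1,z^2)|\le C\Big(\bar M+\sqrt{L\bar M}\,\big(|y^1-y^0|+|y^2-y^0|\big)\Big). \tag{4}$$

In a zero-sum game, $\Sigma V$ is a gradient. Inequality (4) says that a general-sum game is nearly zero-sum along any triangle on which it dissipates little. The only distances that appear in it are those of one player, which we take to be the slow one.

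The proof of Theorem 2 (Appendix A.3) applies (4) to triples of iterates at all time lags. A lag of order $\kappa^{1/3}$ rules out sustained motion of the fast player. A lag of order $\kappa$ then shows that the slow player cannot keep turning, so it moves slowly. For such a trajectory, the discretization error is smaller than the dissipation.

## 5 MATCHING LOWER BOUNDS

We now show that the exponents in Theorems 1 and 2 cannot be improved. Let $\eta_-=\min\{\alpha,\beta\}$ and $\eta_+=\max\{\alpha,\beta\}$.

**Theorem 3.** *There is an absolute constant $C$ such that, in each case below, Alt-GD has a non-convergent trajectory on an unconstrained game on $\mathbb R^2\times\mathbb R^2$ satisfying Assumption 1.*

*(a) $(L\eta_-)^2\ge C/\kappa$. In this case $V$ can be taken linear.*

*(b) $(L\eta_-)^3\ge C\,L\eta_+/\kappa^2$.*

The hard games are explicit. Each is a bilinear zero-sum game plus a convex loss shared by both players. Along one circular orbit, each player sees exactly the gradients of an undamped bilinear game. The restoring force is present, but it always acts on the player who is not moving.

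Combining Theorems 1–3 with (2) gives the following.

**Corollary 1.** *Over all constant step sizes, the optimal complexity of Alt-GD is $\Theta(\kappa^{3/2})$ locally and $\Theta(\kappa^{5/3})$ globally. With step-size ratio $r=\eta_+/\eta_-$, the global complexity is*
$$\Omega\!\left(\frac{\kappa^2}{\sqrt r}+\kappa r\right).$$

Indeed, convergence requires $L\eta_-\le C\sqrt r/\kappa$ by (b), and $L\eta_-<2/r$ by (2). So equal step sizes give $\Omega(\kappa^2)$, and the optimal rate requires $r=\Theta(\kappa^{2/3})$.

## 6 GAMES WITH MANY PLAYERS

Consider $N$ players with closed convex action sets and field $V=(\nabla_{z_1}\ell_1,\dots,\nabla_{z_N}\ell_N)$. Let $\mathcal G$ be a graph on the players. A game satisfying Assumption 1 is a *$\mathcal G$-game* if $\mathbf J_{jl}=\mathbf J_{lj}^\top$ almost everywhere whenever $j$ and $l$ are not adjacent. Thus non-adjacent players may interact, but only as they would in a potential game.

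A *fixed-order method* partitions the players into a sequence of turns and gives each player a constant positive step size. In each iteration the turns are played in order, and the players in a turn take one simultaneous projected gradient step. This covers simultaneous play, round-robin play and everything in between.

**Theorem 4.** *The optimal complexity of fixed-order methods on $\mathcal G$-games is as follows.*

| Graph $\mathcal G$ | Local | Global |
|---|---|---|
| no edges | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| bipartite, with at least one edge | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{5/3})$ |
| not bipartite | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |

*The lower bounds in the last row have constants depending on the length of the shortest odd cycle. All other constants are absolute.*

## 7 RELATED WORK

Alternating and simultaneous updates correspond to the Gauss–Seidel and Jacobi methods. The role of bipartite structure, and the reduction of two-block problems to a scalar eigenvalue relation, go back to Young's theory of successive over-relaxation (Young, 1971). The linear example in Theorem 3(a) is a system of that type. In Theorem 4, only the skew part of the Jacobian has to be bipartite.

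For games, most of the theory of alternation concerns the zero-sum case. Gidel et al. (2019) and Bailey et al. (2020) proved boundedness in bilinear games, and Nan et al. (2026) proved an $\mathcal O(1/T)$ ergodic rate in matrix games. The closest works to ours are Zhang et al. (2022) and Lee et al. (2024), discussed above. Lee et al. (2024) and Shugart et al. (2026) also obtained complexity $\mathcal O(\kappa)$ for minimax problems by adding extrapolation or negative momentum.

Beyond zero-sum games, Song and Diakonikolas (2023) and Wei et al. (2026) designed cyclic methods for monotone variational inequalities, again using extrapolation. Tao and Zheng (2026) showed that alternation gives fast convergence to coarse correlated equilibria. Our results concern the last iterate of the unmodified method. A bipartite criterion also appears in a recent study of continuous-time best-response dynamics (arXiv:2612.39751), where it decides convergence for a class of monotone network games.

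Our proofs borrow several standard devices. The averaging identity in Lemma 1 is familiar from monotone extension theorems (Debrunner and Flor, 1964). The passage from summability to exponential decay follows Datko (1972). The continuation argument is the one used for integral quadratic constraints (Megretski and Rantzer, 1997). Goujaud et al. (2023) used rotation-symmetric cycles to prove lower bounds for the heavy-ball method.

## 8 CONCLUSION

The benefit of alternation extends to all two-player strongly monotone games. Its worst-case global size is a factor of $\kappa^{1/3}$, and it appears only when the players use different learning rates. Unlike in the local zero-sum theory, Alt-GD does not match extra-gradient here. Our lower bounds cover constant step sizes with one step per turn. Time-varying schedules, several steps per turn and stochastic gradients are not treated.

## A Technical Proofs

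By rescaling the losses, we assume throughout that $L=1$, so that $\mu=1/\kappa$.

### A.1 Proof of Theorem 1

Let $\eta=\sqrt\mu/4$ and let $\mathbf J$ be the Jacobian at $z^*$. Let $\mathbf N$ keep only its lower-left block $\mathbf J_{yx}$. Then $(\mathbf I+\eta\mathbf N)(\nabla F(z^*)-\mathbf I)=-\eta\mathbf J$.

Take a complex unit eigenvector $w$ of $\nabla F(z^*)$ with eigenvalue $\lambda$. Write $w^*\mathbf Jw=h+\mathrm i\sigma$ and $g=w^*\mathbf Nw$. Then $\mu\le h\le1$, $|\sigma|\le1$, $|g|\le\frac12$, and $(\lambda-1)(1+\eta g)=-\eta(h+\mathrm i\sigma)$. Hence
$$(1-|\lambda|^2)\,|1+\eta g|^2=2\eta\Big[h\big(1+\eta\operatorname{Re}g-\tfrac{\eta h}2\big)+\eta\sigma\big(\operatorname{Im}g-\tfrac\sigma2\big)\Big].$$
By (1), $\sigma=2\operatorname{Im}(w_y^*\mathbf S_{yx}w_x)$. Since $w_y^*\mathbf H_{yy}w_y$ is real,
$$\big|\operatorname{Im}g-\tfrac\sigma2\big|=\big|\operatorname{Im}\big(w_y^*(\mathbf Hw)_y\big)\big|\le|\mathbf Hw|\le\sqrt h .$$
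The bracket is therefore at least $\frac34h-\frac14\sqrt{\mu h}\ge\frac\mu2$. As $|1+\eta g|^2\le2$, we get $1-|\lambda|^2\ge\eta\mu/2$, and so $|\lambda|\le1-\eta\mu/4$. ∎

### A.2 Proof of Lemma 1

Convolution with a mollifier preserves Assumption 1 and the form (1), and both claims pass to pointwise limits. So we may assume that $V$ is smooth. Any average $\bar{\mathbf J}=\bar{\mathbf H}+\bar{\mathbf S}$ of Jacobians again has the form (1). In particular, $|\bar{\mathbf H}w|^2\le\langle w,\bar{\mathbf H}w\rangle$ for all $w$.

**Two points.** Let $w=z-z'$ and average the Jacobian over the segment. Then $p(z)-p(z')=(\bar{\mathbf H}w)_x+\bar{\mathbf B}w_y$ and $M(z,z')=\langle w,\bar{\mathbf H}w\rangle$. This gives (3).

**Three points.** For $i=1,2$, put $w_i=z^i-z^0$ and $U_i=V(z^i)-V(z^0)$. Then
$$\operatorname{circ}(z^0,z^1,z^2)=\langle\Sigma U_1,w_2\rangle-\langle\Sigma U_2,w_1\rangle .$$
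On the triangle $s_1,s_2\ge0$, $s_1+s_2\le1$, define
$$z(s)=z^0+s_1w_1+s_2w_2,\qquad\bar V(s)=V(z^0)+s_1U_1+s_2U_2,\qquad\mathcal R(s)=V(z(s))-\bar V(s).$$
Let $s_0=1-s_1-s_2$. For any point $z$, monotonicity gives
$$0\le\sum_{i=0}^2s_iM(z,z^i)=\langle V(z)-\bar V(s),z-z(s)\rangle+\sum_{i<j}s_is_jM(z^i,z^j).$$
Therefore
$$\langle V(z)-\bar V(s),z-z(s)\rangle\ge-\bar M/4. \tag{5}$$

We use (5) twice. First, take $z=z(s)-\mathcal R(s)/2$. Since $V$ is $1$-Lipschitz, the left side is at most $-|\mathcal R(s)|^2/4$. So $|\mathcal R(s)|\le\sqrt{\bar M}$.

Second, let $s$ lie in the square $[\frac15,\frac25]^2$. Changing $s_i$ by $\pm\frac15$ keeps it in the triangle. Apply (5) at the changed parameter, with $z=z(s)$. This gives $\langle\mathcal R(s)\mp U_i/5,\ \mp w_i/5\rangle\ge-\bar M/4$, and hence $|\langle\mathcal R(s),w_i\rangle|\le2\bar M$.

Let $\bar{\mathbf J}$ be the average of $\mathbf J(z(s))$ over the square. Integrating $\mathbf J(z(s))w_i=U_i+\partial_{s_i}\mathcal R(s)$ gives, for $i,j\in\{1,2\}$,
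$$\bar{\mathbf J}w_i=U_i+\delta_i,\qquad|\delta_i|\le10\sqrt{\bar M},\qquad|\langle\delta_i,w_j\rangle|\le20\bar M .$$
It follows that $\langle w_i,\bar{\mathbf H}w_i\rangle\le21\bar M$. Thus $U_i=\bar{\mathbf S}w_i+f_i$, where $f_i=\bar{\mathbf H}w_i-\delta_i$ satisfies $|f_i|\le C\sqrt{\bar M}$ and $|\langle f_i,w_j\rangle|\le C\bar M$.

The matrix $\Sigma\bar{\mathbf S}$ is symmetric, so its two contributions to $\operatorname{circ}$ cancel. The remaining terms are
$$\langle\Sigma f_i,w_j\rangle=\langle f_i,w_j\rangle-2\langle(f_i)_y,\ y^j-y^0\rangle ,$$
and they obey the bound in (4). ∎

### A.3 Proof of Theorem 2

Translate so that $z^*=0$. Take $\alpha=1$ and define $\beta$ by
$$\mu=K\beta^{3/2},$$
where $K\ge1$ is a sufficiently large absolute constant. No constant $C$, $c$ or $\mathcal O(\cdot)$ in Steps 1–6 depends on $K$. Note that $\beta\le K^{-2/3}$ is small when $K$ is large.

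Replace $y$ by $y/\sqrt\beta$ and $q$ by $\sqrt\beta\,q$, and rescale $\mathcal Y$ accordingly. This leaves $M$ and $\operatorname{circ}$ unchanged. In the new coordinates:

- Both step sizes equal $1$.
- The field $V$ is $1$-Lipschitz, and $q$ is $\beta$-Lipschitz in $y$.
- We have $M(z,z')\ge\mu(|x-x'|^2+\beta|y-y'|^2)$.
- Inequalities (3) and (4) hold with every $y$-distance multiplied by $\sqrt\beta$.

For feasible $z$, let $r(z)$ be the distance from $-V(z)$ to the normal cone of $\mathcal X\times\mathcal Y$ at $z$. Put
$$W(z)=|z|^2+\beta^{-3}r(z)^2 .$$
In Steps 1–5 we *assume that the trajectory converges to $0$ geometrically at some rate*, and we prove
$$\sum_{t\ge0}W(z_t)\le C\beta^{-5/2}\,W(z_0). \tag{6}$$
Step 6 removes this assumption.

#### Step 1: Correlation identities

Extend the trajectory by $z_t=z_0$ for $t<0$. Sums over $t$ run over $\mathbb Z$ unless marked otherwise. For a sequence $f$, let $(\Delta_jf)_t=f_{t+j}-f_t$. Set
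$$V(z_t)=(p_t,q_t),\qquad u=\Delta_1x,\qquad v=\Delta_1y,\qquad\nu^2=\|u\|^2+\|v\|^2,\qquad r_0=r(z_0).$$
If $\nu=0$, the trajectory stays at $0$ and (6) is trivial. So assume $\nu>0$. Note that $\|\Delta_jz\|\le|j|\nu$.

For $t\ge1$, the projections supply vectors $a_t$ and $b_t$ that are normal to $\mathcal X$ at $x_t$ and to $\mathcal Y$ at $y_t$. For $t\le0$, let $(a_t,b_t)$ be the normal vector at $z_0$ that attains $r_0$. Put $(\xi,\zeta)=(p_0+a_0,\ q_0+b_0)$, a vector of norm $r_0$. Then for all $t\in\mathbb Z$,
$$p_t=-u_t-a_{t+1}+\xi\,\mathbf 1_{t<0},\qquad q_{t+1}=-v_t-b_{t+1}+e_t+\zeta\,\mathbf 1_{t<0}. \tag{7}$$
Here $e_t=q(x_{t+1},y_{t+1})-q(x_{t+1},y_t)$, so $|e_t|\le\beta|v_t|$. In particular,
$$r(z_{t+1})\le|p_{t+1}-p_t-u_t|+|e_t-v_t|\le4|z_{t+1}-z_t|\qquad(t\ge0). \tag{8}$$

For $j\in\mathbb Z$, define
$$\begin{aligned}
P_j&=\sum_t\langle p_t,x_t-x_{t+j}\rangle,&A_j&=\sum_t\langle a_t,x_t-x_{t+j}\rangle,&X_j&=\|\Delta_jx\|^2,\\
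Q_j&=\sum_t\langle q_t,y_t-y_{t+j}\rangle,&B_j&=\sum_t\langle b_t,y_t-y_{t+j}\rangle,&Y_j&=\|\Delta_jy\|^2 .
\end{aligned}$$
All these sums converge absolutely. By normality, $A_j,B_j\ge0$. For $j\ge1$, we measure errors by
$$\varepsilon_j=\beta j\nu^2+j^{3/2}r_0\nu .$$
The ratio $\varepsilon_j/j$ is nondecreasing, and $\varepsilon_{2j}\le3\varepsilon_j$.

Substitute (7) into $P_j$ and $Q_j$ and use the polarization identity. For $j\ne0$, this gives
$$\begin{aligned}
P_j+A_{j-1}&=\tfrac12(X_1+X_j-X_{j-1})+A_{-1}+\mathcal O(\varepsilon_{|j|}),\\
Q_j+B_j&=\tfrac12(Y_{j+1}-Y_j-Y_1)+\mathcal O(\varepsilon_{|j|}).
\end{aligned} \tag{9}$$
Indeed, the contribution of $e$ is at most $\beta\nu\cdot|j|\nu$. The contributions of $\xi$ and $\zeta$ have at most $|j|$ nonzero terms, so each is at most $\sqrt{|j|}\,r_0\cdot|j|\nu$.

The dissipation at lag $j\ge1$ is
$$D_j=\sum_tM(z_{t+j},z_t)=P_j+P_{-j}+Q_j+Q_{-j}.$$
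To include the constraints, let $E_j=D_j+A_{j-1}+A_{-j-1}+B_j+B_{-j}$. Then $E_j\ge D_j\ge\mu X_j$.

#### Step 2: Lag one

We claim that
$$\|\Delta_1u\|^2+A_{-1}\le C\varepsilon_1. \tag{10}$$
Apply $\Delta_1$ to the first equation of (7), take the inner product with $u_{t+1}$, and sum over $t$:
$$P_1+P_{-1}+\langle\Delta_1p,\Delta_1u\rangle+\tfrac12\|\Delta_1u\|^2+A_1+A_{-1}=-\langle\xi,u_0\rangle\le\varepsilon_1 .$$
By (9) and $Y_2\le4Y_1$, we have $Q_1+Q_{-1}\le C\varepsilon_1$. Adding the two inequalities and completing the square gives
$$D_1+A_{-1}+\tfrac12\|\Delta_1u+\Delta_1p\|^2\le\tfrac12\|\Delta_1p\|^2+C\varepsilon_1 .$$
By (3), $\|\Delta_1p\|^2\le(\sqrt{D_1}+\sqrt\beta\,\nu)^2\le\frac32D_1+3\beta\nu^2$. So each of the three terms on the left is $\mathcal O(\varepsilon_1)$, and so is $\|\Delta_1p\|^2$. This proves (10).

#### Step 3: All lags

Let $R_j=X_j-Y_j$. For $j\ge0$, define
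$$S_j=\tfrac12(R_{j+1}-R_{j-1}),\qquad \gamma_j=\tfrac12(R_{j+1}-2R_j+R_{j-1})=\sum_t\big(\langle u_t,u_{t+j}\rangle-\langle v_t,v_{t+j}\rangle\big).$$
Then $S_0=0$ and $S_j-S_{j-1}=\gamma_j+\gamma_{j-1}$. We will study the following weighted mean of $\gamma_0,\dots,\gamma_n$:
$$m_n=\frac1{n(n+1)}\sum_{j=1}^nS_j=\frac{R_{n+1}+R_n-R_1}{2n(n+1)} . \tag{11}$$
Write $G_n=E_1+\dots+E_n$. The goal of this step is to prove, for all $n\ge1$,
$$G_n\le Cn\varepsilon_n,\qquad|\gamma_0-m_n|\le C\Big(\frac{\log(2n)}n\,\varepsilon_n+\nu\sqrt{\beta\varepsilon_n}\Big). \tag{12}$$

**The even part of (9).** Add the identities for $j$ and $-j$, and use (10) to bound $A_{-1}$:
$$E_j=\gamma_0-\gamma_j+\mathcal O(\varepsilon_j)=\tfrac12\|\Delta_ju\|^2-\tfrac12\|\Delta_jv\|^2+\mathcal O(\varepsilon_j). \tag{13}$$
Hence $2j\gamma_0-S_j\ge G_j-Cj\varepsilon_j$. Summing over $j\le2n$ gives
$$G_n/n\le6\,|\gamma_0-m_{2n}|+C\varepsilon_n . \tag{14}$$

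**The odd part of (9).** Subtracting the identities for $j$ and $-j$ gives
$$T_j:=\sum_t\langle\Sigma V(z_t),z_{t+j}-z_{t-j}\rangle=(P_{-j}-P_j)-(Q_{-j}-Q_j)=-S_j+\mathcal O(E_j+\varepsilon_j).$$
For $1\le i<k$, shifting the summation index shows that
$$\sum_t\operatorname{circ}(z_t,z_{t+i},z_{t+k})=T_i+T_{k-i}-T_k .$$
Now apply (4) and the Cauchy–Schwarz inequality. With $\bar E=E_i+E_{k-i}+E_k$, we obtain
$$|S_k-S_i-S_{k-i}|\le C\big(\bar E+\varepsilon_k+k\nu\sqrt{\beta\bar E}\big).$$
The definition of $m_k$ gives, for $k\ge2$,
$$m_k-m_{k-1}=\frac1{(k-1)k(k+1)}\sum_{i=1}^{k-1}(S_k-S_i-S_{k-i}).$$
Also, $\gamma_0-m_1=\frac12(\gamma_0-\gamma_1)=\mathcal O(E_1+\varepsilon_1)$ by (13). Sum over $k\le n$ and exchange the order of summation:
$$|\gamma_0-m_n|\le C\sum_{j=1}^n\Big(\frac{E_j+\varepsilon_j}{j^2}+\frac{\nu\sqrt{\beta E_j}}j\Big). \tag{15}$$

**Combining the two parts.** Let $\Gamma=\max\{1,\ \sup_nG_n/(n\varepsilon_n)\}$. This is finite, because (13) gives $E_j\le2\nu^2+C\varepsilon_j$, and $\varepsilon_j\ge\beta\nu^2$.

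Split the sum in (15) into blocks $l/2<j\le l$, where $l=1,2,4,\dots$ and $l<2n$. By Cauchy–Schwarz, one block contributes at most $C(\Gamma\varepsilon_l/l+\nu\sqrt{\beta\Gamma\varepsilon_l})$. Since $\varepsilon_l\le2(l/n)\varepsilon_n$, summing the blocks gives
$$|\gamma_0-m_n|\le C\Gamma\Big(\frac{\log(2n)}n\,\varepsilon_n+\nu\sqrt{\beta\varepsilon_n}\Big)\le\frac{C\,\Gamma\varepsilon_n}{\sqrt n}. \tag{16}$$
The last step uses $\beta\nu^2\le\varepsilon_n/n$. With (14), we get
$$\frac{G_n}{n\varepsilon_n}\le C+\frac{C\,\Gamma}{\sqrt n}.$$
This is at most $C+\Gamma/2$ once $n$ exceeds an absolute constant $n_0$.

For $j\le n_0$, (13) and (10) give $E_j\le\frac12j^2\|\Delta_1u\|^2+C\varepsilon_j\le C\varepsilon_j$. Therefore $\Gamma\le C+\Gamma/2$, so $\Gamma\le C$. Together with (16), this proves (12).

#### Step 4: The trajectory moves slowly

Let $Z^2=\sum_{t\ge0}|z_t|^2$. We claim that
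$$\beta^{-3}\nu^2\le CZ^2+C\beta^{-5/2}W(z_0). \tag{17}$$
If $r_0>\beta^{5/4}\nu$, this follows from the definition of $W$. So assume $r_0\le\beta^{5/4}\nu$. Then
$$\varepsilon_n\le(\beta n+\beta^{5/4}n^{3/2})\,\nu^2 .$$

**The fast player.** We first show that $\|u\|<\nu/2$. Suppose not. By (10), $\|\Delta_1u\|\le C_1\sqrt\beta\,\nu$ for an absolute constant $C_1\ge1$. Let $n=\lfloor1/(4C_1\sqrt\beta)\rfloor$, which is at least $c/\sqrt\beta$ when $K$ is large. For $1\le j\le n$,
$$\|\Delta_jx\|\ge j\|u\|-j^2\|\Delta_1u\|\ge j\nu/4 .$$
Since $E_j\ge\mu X_j$, we get $G_n\ge\mu n^3\nu^2/48$.

On the other hand, $\varepsilon_n\le2\beta n\nu^2$, so (12) gives $G_n\le C\beta n^2\nu^2$. Hence $\mu\le C\beta/n\le C\beta^{3/2}$. This contradicts $\mu=K\beta^{3/2}$ when $K$ is large. We conclude that
$$R_1=\gamma_0=2\|u\|^2-\nu^2\le-\nu^2/2 .$$

**The slow player.** Now let $n=\lfloor c_1\beta^{-3/2}\rfloor$, with $c_1\in(0,1)$. Then $\varepsilon_n/n\le2\sqrt\beta\,\nu^2$ and $\beta\varepsilon_n\le2c_1\nu^2$. By (12),
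$$|\gamma_0-m_n|\le C\big(\sqrt\beta\,\log(2\beta^{-3/2})+\sqrt{c_1}\big)\nu^2 .$$
Fix $c_1$ to be a small absolute constant, and then take $K$ large. The right side is then at most $\nu^2/4$, and $n\ge c\beta^{-3/2}$. Thus $m_n\le-\nu^2/4$.

The terms of $Y_j$ with $t<-j$ vanish, so $Y_j\le4Z^2+2j|z_0|^2$. Using (11) and $R_1\le0$, we get
$$\frac{\nu^2}4\le-m_n\le\frac{Y_{n+1}+Y_n}{2n^2}\le C\beta^3Z^2+C\beta^{3/2}|z_0|^2 .$$
This proves (17).

#### Step 5: The distance to equilibrium

Strong monotonicity and the equilibrium condition give $\mu\beta|z_t|^2\le\langle V(z_t),z_t\rangle$. Since $0$ is feasible, $\langle a_t,x_t\rangle\ge0$ and $\langle b_t,y_t\rangle\ge0$. Substituting (7) and telescoping,
$$\sum_{t\ge0}\langle p_t,x_t\rangle\le\tfrac12|x_0|^2+\tfrac12\|u\|^2+A_{-1},\qquad\sum_{t\ge0}\langle q_t,y_t\rangle\le r_0|y_0|+\tfrac12|y_0|^2+\beta\nu Z .$$
By (10), $A_{-1}\le C(\nu^2+r_0^2)$. Also, $\beta\nu Z\le\frac12\mu\beta Z^2+\frac\beta{2\mu}\nu^2$. Therefore
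$$Z^2\le\frac C{\mu\beta}\big(W(z_0)+\nu^2\big)+\frac{\nu^2}{\mu^2}\le C\beta^{-5/2}W(z_0)+\frac CK\,\beta^{-3}\nu^2 .$$
For large $K$, this and (17) give $Z^2+\beta^{-3}\nu^2\le C\beta^{-5/2}W(z_0)$. By (8), this proves (6).

#### Step 6: The rate, and removal of the assumption

Apply (6) to the trajectory started at each $z_t$. It shows that the tail sums $\sum_{s\ge t}W(z_s)$ shrink by a factor $1-c\beta^{5/2}$ at every step. The map $F$ is $4$-Lipschitz and fixes $0$, so (8) gives $W(z_1)\le C\beta^{-3}|z_0|^2$. Hence every geometrically convergent trajectory satisfies
$$|z_t|^2\le C\beta^{-11/2}\,(1-c\beta^{5/2})^t\,|z_0|^2\qquad(t\ge0), \tag{18}$$
with constants that do not depend on the game.

In the original coordinates, consider the fields
$$V^\tau(z)=(1-\tau)V(z)+\tau\big(V(0)+z\big),\qquad\tau\in[0,1].$$
Each is the field of a game satisfying Assumption 1, with the same constants and the same equilibrium. In the rescaled coordinates, the update maps $F_\tau$ are $4$-Lipschitz, fix $0$, and satisfy $|F_\tau(z)-F_{\tau'}(z)|\le C|\tau-\tau'||z|$.

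Let $\mathcal T$ be the set of $\tau$ for which (18) holds from every feasible starting point.

- The set $\mathcal T$ contains $1$, because $F_1$ is a contraction.
- It is closed, by continuity.
- It is open in $[0,1]$. If $\tau\in\mathcal T$, there is a $k$ with $|F_\tau^k(z)|\le|z|/4$ for all feasible $z$. For $\tau'$ close to $\tau$, we then have $|F_{\tau'}^k(z)|\le|z|/2$ for all feasible $z$. So every trajectory of $F_{\tau'}$ converges geometrically, and therefore satisfies (18).

Thus $\mathcal T=[0,1]$, and (18) holds for the given game. Returning to the original coordinates costs a factor $\beta^{-1}$ in (18). Substituting $\beta=(K\kappa)^{-2/3}$ proves the theorem, with $c_0=K^{-2/3}$. ∎

### A.4 Proof of Theorem 3

If $\eta_+\ge2$, the game $V(z)=z$ suffices. So assume $\eta_+<2$. We take $x,y\in\mathbb C$, and all gradients are real gradients.

**The shared loss.** Let
$$\Phi(a,b)=\frac{\operatorname{Im}(\bar a^2b^2)}{|a|^2+|b|^2},\qquad\Phi(0,0)=0 .$$
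This function is homogeneous of degree two and smooth away from the origin. Its gradient is therefore $K_0$-Lipschitz for an absolute constant $K_0\ge2$. Choose $\chi\in\{0,1/K_0\}$ and set
$$\theta=\frac{\sqrt{\alpha\beta}}{8K_0},\qquad m=\sec2\theta-1+2\chi\tan\theta,$$
$$\phi(x,y)=\tfrac12|x-y|^2+\tfrac m2\big(|x|^2+|y|^2\big)+\chi\,\Phi\big((x+y)\tan\theta,\ x-y\big).$$
Note that $\theta\le1/8$ and $\tan\theta\le1/(2K_0)$.

In a unit direction $(\xi,\zeta)$, the first two terms of $\phi$ have second derivative $|\xi-\zeta|^2+m$. Away from the origin, the second derivative of the last term is at most $\chi K_0(2\tan^2\theta+|\xi-\zeta|^2)$ in absolute value. Hence $\phi$ is $5$-smooth and strongly convex, with modulus at least
$$m-\chi\tan\theta\ge2\theta^2+\chi\theta .$$

**The orbit.** At $(x,y)=(e^{-\mathrm i\theta},e^{\mathrm i\theta})$, the arguments of $\Phi$ are $a=2\sin\theta$ and $b=-2\mathrm i\sin\theta$. At this point $\Phi=0$, $\nabla_a\Phi=2\mathrm i\sin\theta$ and $\nabla_b\Phi=-2\sin\theta$. So the last term of $\phi$ has $x$-gradient $-2\chi(\tan\theta)\,x$, and
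$$\nabla_x\phi=x\sec2\theta-y=-\mathrm iy\tan2\theta .$$

Let $h=\eta_-/10$ and $s=2\sin2\theta-h\tan2\theta\in[0,4\theta]$. Consider the game
$$\tilde\ell_1=h\phi+s\operatorname{Im}(\bar xy),\qquad\tilde\ell_2=h\phi-s\operatorname{Im}(\bar xy),$$
whose field is $\tilde V=h\nabla\phi-\mathrm is\,(y,x)$. At the point above, a gradient step of size $1$ moves $x$ to $x+2\mathrm iy\sin2\theta=e^{3\mathrm i\theta}$.

The game is invariant under a common rotation of $x$ and $y$, and under exchanging the players. So the next step moves $y$ to $e^{5\mathrm i\theta}$. By induction, Alt-GD with unit step sizes has the non-convergent orbit
$$x_t=e^{\mathrm i(4t-1)\theta},\qquad y_t=e^{\mathrm i(4t+1)\theta}.$$

**Rescaling.** Define $\ell_j(x,y)=\tilde\ell_j(x/\sqrt\alpha,\ y/\sqrt\beta)$. On this game, Alt-GD with step sizes $\alpha,\beta$ has the orbit $(\sqrt\alpha\,x_t,\sqrt\beta\,y_t)$. The field has Lipschitz constant at most $5h/\eta_-+s/\sqrt{\alpha\beta}\le1$. Its modulus of strong monotonicity is at least $h(2\theta^2+\chi\theta)/\eta_+$.

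For $\chi=0$, the field is linear and the modulus is at least $c\,\eta_-^2$. For $\chi=1/K_0$, the modulus is at least $c\,\eta_-^{3/2}\eta_+^{-1/2}$. Under (a) and (b) respectively, these are at least $\mu$. ∎

### A.5 Proof of Theorem 4

The facts in (2) hold for any number of players, with the largest and smallest step sizes. In each lower bound, players who are not mentioned have loss $\frac\mu2|z_j|^2$ and start at $0$.

**No edges.** The field $V$ is the gradient of a strongly convex function. Simultaneous steps of size $1$ give rate $1-\mu$. The lower bound follows from (2).

**Bipartite graphs.** Merge each side of the bipartition into one player. The Jacobian then has the form (1). The proofs of Theorems 1 and 2 use only this form and Assumption 1, so the upper bounds follow.

For the lower bounds, restrict to the two ends of an edge. If they share a turn, use Section 2.4. Otherwise use Corollary 1.

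**Non-bipartite graphs.** Sim-GD gives the upper bound. For the lower bound, restrict to a shortest odd cycle, of length $k$. Let $\eta_j$ be the step sizes on the cycle and let $\eta$ be their minimum. By (2), we may assume $\eta<2$. If two adjacent players share a turn, Section 2.4 applies.

Otherwise the turns properly color an odd cycle, so at least three turns occur on it. Write $l\prec j$ if $l$ moves strictly before $j$, and pick players $j_1\prec j_2\prec j_3$ on the cycle. Give each player an action in $\mathbb C$. Let $\theta=c_k\eta$, where $c_k>0$ is small and depends only on $k$. We construct a linear game on which every player's action after $t$ iterations is $e^{2\mathrm i\theta t}$. By linearity, it suffices to check the first iteration. In it, player $j$ should see the vector $w^j$ with
$$w^j_l=e^{2\mathrm i\theta}\ \text{ if }l\prec j,\qquad w^j_l=1\ \text{ otherwise}.$$

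*The symmetric part.* Let $\mathbf W$ be the real skew matrix with $\mathbf W_{j_2j_1}=\mathbf W_{j_3j_2}=\mathbf W_{j_1j_3}=1$, and with zeros on all other pairs of players. Then $\mathbf W\mathbf 1=0$ and $\|\mathbf W\|=\sqrt3$. The Hermitian matrix
$$\mathbf H^0=\mathbf I-\tfrac1k\mathbf 1\mathbf 1^\top+\tfrac{\mathrm i}4\mathbf W$$
has kernel spanned by $\mathbf 1$, and its other eigenvalues lie in $[\frac12,\frac32]$. Put $\sigma_j=\sum_{l\prec j}\mathbf H^0_{jl}$, so that $\sum_j\operatorname{Im}\sigma_j=\frac14$. Define
$$\mathbf H=\mathbf H^0+2\tan\theta\,\operatorname{diag}(\operatorname{Im}\sigma_j).$$
First-order perturbation of the simple eigenvalue $0$ gives
$$\lambda_{\min}(\mathbf H)=\frac{\tan\theta}{2k}+\mathcal O_k(\theta^2)\ge\frac\theta{4k},$$
and $\|\mathbf H\|\le2$. Moreover,
$$e^{-\mathrm i\theta}(\mathbf Hw^j)_j=2\mathrm i\sigma_j\sin\theta+2e^{-\mathrm i\theta}\tan\theta\,\operatorname{Im}\sigma_j .$$
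The real part of this number vanishes. So it equals $\mathrm i\omega_j$ for a real number $\omega_j=\mathcal O_k(\theta)$.

*The skew part.* Since the cycle is odd, its vertex-edge incidence matrix is invertible. So there are real edge weights $s_{jl}=s_{lj}=\mathcal O_k(\theta/\eta)$ such that, for every $j$,
$$\sum_{l\text{ adjacent to }j}s_{jl}=\frac{2\sin\theta}{\eta_j}+\frac{\omega_j}4 .$$
For each edge with $j\prec l$, set $\mathbf S_{jl}=-\mathrm is_{jl}e^{\mathrm i\theta}$ and $\mathbf S_{lj}=-\mathrm is_{jl}e^{-\mathrm i\theta}$. Set all other entries to zero. Then $\mathbf S$ is skew-Hermitian, and $(\mathbf Sw^j)_j=-\mathrm ie^{\mathrm i\theta}\sum_ls_{jl}$.

*The game.* Let $V(z)=\mathbf Jz$ with $\mathbf J=\frac14\mathbf H+\mathbf S$. The diagonal of $\mathbf J$ is real and its skew part is supported on the cycle, so $V$ has the structure of a $\mathcal G$-game. For small $c_k$, we have $\|\mathbf J\|\le1$, and $V$ is $\theta/(16k)$-strongly monotone. Finally,
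$$1-\eta_j(\mathbf Jw^j)_j=1+2\mathrm ie^{\mathrm i\theta}\sin\theta=e^{2\mathrm i\theta},$$
so the claimed non-convergent orbit exists.

Finite complexity therefore requires $\theta/(16k)<\mu$, that is, $\eta=\mathcal O_k(\mu)$. By (2), the complexity is $\Omega_k(\kappa^2)$, both locally and globally. ∎
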